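\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bX}{\mathbf X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Minimax Mistake Bounds for Every Curriculum,\\ with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curriculum presents training examples in an order determined by their difficulty. Weinshall and Amir measured difficulty by the loss of the target hypothesis. They showed, for two convex problems, that a single gradient step gains more from examples that are easy for the target and hard for the current hypothesis. This leaves open which order is best over a whole run. We study this question for all convex Lipschitz losses and all $T!$ orders of $T$ examples, counting a mistake whenever the learner's loss exceeds that of the target by more than $\eps$. For fixed small $\eps$, the minimax number of mistakes equals, up to a logarithmic factor, the largest $k$ such that the order contains $k$ successive groups of $k$ examples, each group easier than the one before. The easy-to-hard order is the best: SGD that skips examples of low current loss makes $O(\eps^{-3})$ mistakes, whatever the dimension, the noise and $T$, and no order and no learner improve on this by more than a constant factor. The hard-to-easy order is the worst: it forces $\Theta(\sqrt T)$ mistakes. Both extremes occur already for i.i.d.\ data in linear regression and in hinge loss minimization. Almost every fixed order lies strictly between them, at $\tilde\Theta(T^{1/3})$.
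\end{abstract}

\section{Introduction}

Curriculum learning rests on the belief that easy examples should come before hard ones \citep{bengio}. Experiments often support this belief \citep{wca,hacohen}, though not always \citep{wu}. Meanwhile hard example mining, which seems to recommend the opposite, also works well \citep{shrivastava}.

\citet{wa} separated two meanings of difficulty. The \emph{global} difficulty $\Psi$ of an example is its loss under the optimal hypothesis, and its \emph{local} difficulty $\Upsilon$ is its loss under the learner's current hypothesis. For linear regression and the hinge loss they gave conditions under which the expected progress of one step of Stochastic Gradient Descent (SGD) decreases with $\Psi$ and, at fixed $\Psi$, increases with $\Upsilon$. They accordingly recommended ordering the data by global difficulty while passing over examples that are locally easy.

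A one-step comparison cannot establish this recommendation. Every order of a data set contains the same examples, so an easy example used early is no longer available later. The comparison also concerns one particular learner, and does not exclude that another learner would do equally well in the reverse order. To learn whether the order itself matters, one has to compare complete runs and let each order have its best learner.

We carry out this comparison. A teacher ranks $T$ examples by global difficulty and presents them according to a known permutation $\pi$ of the ranks. The learner makes a \emph{mistake} on an example if $\Upsilon>\Psi+\eps$. This extends the mistake count of the Perceptron to data that no hypothesis fits. Let $M_\eps(\pi)$ be the minimax number of mistakes over convex Lipschitz losses. Let $\kappa(\pi)$ be the largest $k$ for which $\pi$ contains a \emph{descending staircase} of $k$ steps: $k$ groups of $k$ examples, each group wholly later and wholly easier than the previous one. Our main result (Theorem~\ref{thm:main}) implies that for every $\pi$,
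\[
c\,\kappa(\pi)\;\le\;M_\eps(\pi)\;\le\;C\eps^{-3}\,\kappa(\pi)\log (2T).
\]
The lower bound applies to all learners, including randomized and computationally unbounded ones. The upper bound is attained with one loss evaluation and at most one gradient step per example. Table~\ref{tab} lists consequences, together with sharper results for the two monotone orders.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Order of presentation & Mistakes, for fixed $\eps$ & Reference\\
\midrule
Easy to hard & $\Theta(1)$, more precisely $\Theta(\eps^{-3})$ & Corollary~\ref{cor:extremes}\\
Almost every fixed order & $\tilde\Theta(T^{1/3})$ & Corollary~\ref{cor:typical}\\
Hard to easy & $\Theta(\sqrt T)$ & Corollary~\ref{cor:extremes}\\
\midrule
Shuffled after the data are fixed, ranks announced & $O(\log T)$ & Corollary~\ref{cor:shuffle}\\
Shuffled, ranks not announced & $\Theta(T)$ & Theorem~\ref{thm:both}\\
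\bottomrule
\end{tabular}
\caption{Minimax number of mistakes on $T$ examples.}
\label{tab}
\end{table}

For this criterion the recommendation of Weinshall and Amir turns out to be minimax optimal. The first line of the table is attained by SGD with a constant step size, run from easy to hard, which skips an example when its local difficulty is below a slowly rising threshold. No order and no learner do better by more than a universal constant. Moreover, if either of the two scores is withheld, the number of mistakes becomes linear in $T$.

The direction matters for the following reason. By failing repeatedly to reach a loss level, a learner can prove that the target does not reach it either. When difficulty increases, this conclusion stays true for the rest of the run. When difficulty decreases, it may become false at any moment, and the learner must either test the level again or risk falling behind the target. Each step of a descending staircase poses this dilemma once more. The main theorem says that there is essentially no other obstacle.

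\paragraph{Related Work.}
The closest work is the one-step analysis of \citet{wca} and \citet{wa}. \citet{hacohen} study how a curriculum changes the objective, and \citet{elgaar} connect the global score to gradient variance. Complete training runs have been analyzed in Gaussian teacher--student models \citep{saglietti,mignacco}, in multitask regression \citep{xu}, and for parities \citep{abbe}. These analyses use specific data models and other notions of difficulty. The numerical difference $\Upsilon-\Psi$ underlies the selection rule of \citet{mindermann} and the idealized Polyak step of \citet{gower}. Our learner never sees a value of $\Psi$. Scores and ranks have also been treated as privileged information for batch learning \citep{vapnik,vacek}, where the order of presentation plays no role.

Mistake bounds under a best, self-directed or adversary-directed order are well studied in classification \citep{bendavid,devulapalli,hanneke}. There the order is chosen by inspecting the instances, rather than by their rank in difficulty. Regret bounds in terms of the variation of the comparator's loss \citep{steinhardt,chen} are logarithmic in $T$ on sorted data, for finitely many experts or for linear losses in fixed dimension. They are the same for both directions of sorting. We are not aware of an earlier minimax classification of curricula, or of a separation between the two monotone orders of global difficulty that holds against all learners.

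Several of our tools are classical. Lemma~\ref{lem:progress} is the argument of \citet{novikoff}. Raising a target value after a subgradient method has spent its budget is the idea of level methods \citep{goffin}. Our lower bounds trade off two kinds of error, as in apple tasting \citep{helmbold}, although our learner has full feedback. The partition of ranks in Section~\ref{sec:upper} is that of \citet{fenwick}. Counting $\eps$-suboptimal rounds is also standard in reinforcement learning \citep{dann}.

Section~\ref{sec:defs} defines the model. Section~\ref{sec:easy} treats the easy-to-hard order, and Section~\ref{sec:general} treats arbitrary orders. Section~\ref{sec:iid} proves lower bounds for linear regression and the hinge loss with i.i.d.\ data.

\section{Notations and Definitions}
\label{sec:defs}

Hypotheses are the points of a nonempty closed convex subset $\cW$ of the Euclidean unit ball, in any finite dimension, and $\Pi$ is the projection onto $\cW$. The example $\bX_t$ shown in round $t\in\{1,\dots,T\}$ is identified with its loss function $f_t(\bw)=L(\bX_t,\bw)$. Each $f_t$ is convex and nonnegative on $\cW$, with a fixed choice of subgradient satisfying $\|\nabla f_t(\bw)\|\le1$. We take $0<\eps\le1$, and $c,C$ denote positive universal constants.

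In round $t$ the learner chooses $\bw_t\in\cW$, possibly at random, and then sees $f_t$. Given a target $\bar\bw\in\cW$, the global and local difficulty scores are
\[
\Psi_t=f_t(\bar\bw),\qquad \Upsilon_t=f_t(\bw_t).
\]
We normalize so that $\Psi_t\le1$. Round $t$ is a \emph{mistake} if $\Upsilon_t>\Psi_t+\eps$.

A \emph{curriculum} is a permutation $\pi$ of $\{1,\dots,T\}$, where $\pi(t)$ is the rank of the example shown in round $t$. An instance $(f_1,\dots,f_T,\bar\bw)$ \emph{follows} $\pi$ if
\[
\pi(t)<\pi(t')\quad\Longrightarrow\quad \Psi_t\le\Psi_{t'} .
\]
The easy-to-hard curriculum is $\pi_\uparrow(t)=t$, and the hard-to-easy curriculum is $\pi_\downarrow(t)=T+1-t$. The learner knows $\cW$, $\eps$ and $\pi$, but neither $\bar\bw$ nor the values $\Psi_t$. The \emph{minimax number of mistakes} is
\[
M_\eps(\pi)=\sup_{\cW}\ \inf_{\text{learners}}\ \sup_{\text{instances following }\pi}\ \mathbb E\,\#\{t:\Upsilon_t>\Psi_t+\eps\}.
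\]

This definition allows any target, so the upper bounds apply both to the optimal hypothesis and to a teacher's model. The optimality of the target in the lower bounds is addressed in Remark~\ref{rem:opt} and in Section~\ref{sec:iid}.

A \emph{staircase} in $\pi$ with $s$ steps of width $k$ consists of sets of rounds $S_1,\dots,S_s$, each of size $k$, such that
\[
t<t'\quad\text{and}\quad\pi(t)>\pi(t')\qquad\text{whenever } t\in S_i,\ t'\in S_{i'},\ i<i'.
\]
The rounds of a step need not be consecutive, and their ranks may come in any order. Maximizing over all staircases in $\pi$, define
\[
\kappa(\pi)=\max\ \min\{k,s\},\qquad \kappa_\eps(\pi)=\max\ \min\{k,\,s/\eps^2\}.
\]
Then $\kappa\le\kappa_\eps\le\kappa/\eps^2$. Also $1=\kappa(\pi_\uparrow)\le\kappa(\pi)\le\kappa(\pi_\downarrow)=\lfloor\sqrt T\rfloor$.

\begin{remark}
In this dimension-free setting, regret cannot distinguish between curricula. Online gradient descent guarantees $\sum_t(\Upsilon_t-\Psi_t)=O(\sqrt T)$ in every order \citep{zinkevich}. Conversely, take orthonormal vectors $\be_t$, random signs $\sigma_t$, the losses $f_t(\bw)=|\be_t\cdot\bw-\sigma_t/\sqrt T|$, and the target $\bar\bw=\sum_t\sigma_t\be_t/\sqrt T$. All global scores vanish, so this instance follows every $\pi$, and every learner has expected regret at least $\sqrt T$.
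\end{remark}

\section{The Easy-to-Hard Curriculum}
\label{sec:easy}

Throughout the upper bounds we use the parameters
\[
\delta=\eps/2,\qquad m=\lceil 1/\delta\rceil\le 3/\eps,\qquad n=\lceil4/\delta^2\rceil\le17/\eps^2,\qquad B_\eps=mn\le51/\eps^3 .
\]

\subsection{The number of mistakes is bounded}

We show that in the easy-to-hard order a simple variant of SGD makes at most $B_\eps$ mistakes. The first lemma turns repeated failure at a loss level into information about the global score.

\begin{lemma}
\label{lem:progress}
Let $h_1,\dots,h_n$ be losses, let $\bz_1\in\cW$, and let $\bz_{i+1}=\Pi(\bz_i-\delta\nabla h_i(\bz_i))$. If $h_i(\bz_i)>\tau+\delta$ for all $i\le n$, then $h_i(\bar\bw)>\tau$ for some $i\le n$.
\end{lemma}

\begin{proof}
Otherwise convexity gives $\nabla h_i(\bz_i)\cdot(\bz_i-\bar\bw)\ge h_i(\bz_i)-h_i(\bar\bw)>\delta$ for every $i$. Since projection does not increase the distance to $\bar\bw$,
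\[
\|\bz_{i+1}-\bar\bw\|^2<\|\bz_i-\bar\bw\|^2-2\delta^2+\delta^2 .
\]
Summing gives $\|\bz_{n+1}-\bar\bw\|^2<4-n\delta^2\le0$, a contradiction.
\end{proof}

\paragraph{Paced SGD.} Start from a fixed $\bw_1\in\cW$ at level $j=1$. In round $t$ set
\[
\bw_{t+1}=\begin{cases}\Pi\big(\bw_t-\delta\nabla f_t(\bw_t)\big)&\text{if }\Upsilon_t>(j+1)\delta,\\ \bw_t&\text{otherwise.}\end{cases}
\]
After $n$ gradient steps at level $j$, increase $j$ by one.

This is hard example mining with a rising threshold. As in self-paced learning \citep{kumar}, the learner compares its own losses with a threshold, but here it trains on the examples above the threshold.

\begin{theorem}
\label{thm:sgd}
In any order, paced SGD takes at most $B_\eps$ gradient steps, and every round without a step satisfies
\[
\Upsilon_t\le\max_{t'\le t}\Psi_{t'}+\eps .
\]
In particular $M_\eps(\pi_\uparrow)\le B_\eps\le 51/\eps^3$ for every $T$.
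\end{theorem}

\begin{proof}
By Lemma~\ref{lem:progress}, level $j$ can be completed only after an example with $\Psi>j\delta$ has appeared. Since $m\delta\ge1$, level $m$ is never completed, and there are at most $mn$ steps. At level $j$ we have $\max_{t'\le t}\Psi_{t'}\ge(j-1)\delta$; for $j=1$ this is nonnegativity. A round without a step therefore has $\Upsilon_t\le(j+1)\delta\le\max_{t'\le t}\Psi_{t'}+2\delta$. Under $\pi_\uparrow$ the maximum equals $\Psi_t$.
\end{proof}

Since $\Upsilon_t-\Psi_t\le2$ in every round, the guarantee extends to all subsets of the data at once.

\begin{corollary}
Under $\pi_\uparrow$, paced SGD satisfies $\sum_{t\in S}\Upsilon_t\le\sum_{t\in S}\Psi_t+\eps|S|+2B_\eps$ for every set $S$ of rounds.
\end{corollary}

Appendix~\ref{app:robust} extends Theorem~\ref{thm:sgd} to a teacher whose ranking is inaccurate.

\subsection{Consequences for other orders}

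Running several copies of paced SGD gives three further bounds.

\begin{corollary}
\label{cor:passes}
If the rounds can be partitioned into $r$ subsequences on each of which $\pi$ increases, then $M_\eps(\pi)\le rB_\eps$. Such a partition always exists with $r<(\kappa(\pi)+1)^2$.
\end{corollary}

\begin{proof}
For the first claim, run one copy on each subsequence. For the second, follow \citet{erdos} and label each round by the length of the longest decreasing subsequence of $\pi$ that ends there. Rounds with equal labels form an increasing subsequence. A label of $(\kappa+1)^2$ or more would give a staircase with $\kappa+1$ steps of width $\kappa+1$.
\end{proof}

\begin{corollary}
\label{cor:sqrt}
Every curriculum satisfies $M_\eps(\pi)\le C\sqrt T/\eps^2$.
\end{corollary}

\begin{proof}
We may assume $T\ge\eps^{-2}$, since otherwise $T\le\sqrt T/\eps$. Split the ranks into $\lceil T/k\rceil$ intervals of length at most $k=\lceil\sqrt T/\eps\rceil$. On each interval run a copy of paced SGD with accuracy $\eps/2$. The global score varies by more than $\eps/2$ on at most $2/\eps$ intervals. On each of the others, Theorem~\ref{thm:sgd} allows at most $B_{\eps/2}$ mistakes. The total is at most $2k/\eps+\lceil T/k\rceil B_{\eps/2}\le C\sqrt T/\eps^2$.
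\end{proof}

\begin{corollary}
\label{cor:shuffle}
Suppose that the examples and their ranks are fixed first, and that a uniformly random $\pi$ is then drawn and announced. Some learner makes at most $B_\eps(1+\ln T)$ mistakes in expectation.
\end{corollary}

\begin{proof}
We use a leave-one-out argument \citep{haussler}. In round $t$, sort the earlier examples of rank below $\pi(t)$, run paced SGD on them, and play the result. This is a mistake exactly when paced SGD, run on all of the first $t$ examples in sorted order, makes a mistake on $\bX_t$. Given the set of these $t$ examples, $\bX_t$ is uniform in it. The probability of a mistake is thus at most $B_\eps/t$.
\end{proof}

The same proof gives a guarantee on unseen data. Given $t-1$ ranked i.i.d.\ examples and the rank of a fresh example among them, the learner's loss on the fresh example is at most $\Psi+\eps$ with probability at least $1-B_\eps/t$.

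\section{Arbitrary Curricula}
\label{sec:general}

\subsection{Every staircase forces mistakes}
\label{sec:lower}

We show that a staircase with $s$ steps of width $k$ forces on the order of $\min\{k,s/\eps^2\}$ mistakes. In each step the learner is offered a direction that lowers the loss on most examples but raises it on a few. If it declines, it falls behind a target that uses the direction. If it accepts, it falls behind a target that does not.

Assume $\eps\le2^{-8}$, and put $N_\eps=\lfloor(256\eps)^{-2}\rfloor\ge\max\{1,c/\eps^2\}$. Given $1\le N\le N_\eps$, orthonormal vectors $\be_0,\dots,\be_N$, and signs $\sigma\in\{\pm1\}^N$, define
\begin{equation}
\label{eq:forms}
\begin{split}
\ell_0(\bw)&=-8\eps\,\be_0\cdot\bw,\\
\ell_j^\sigma(\bw)&=8\eps\,\be_0\cdot\bw-16\eps\sqrt N\,\sigma_j\,\be_j\cdot\bw\qquad(1\le j\le N),\\
\bu^\sigma&=\frac12\be_0+\frac1{2\sqrt N}\sum_{j=1}^N\sigma_j\be_j .
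\end{split}
\end{equation}
We call $\ell_0$ the \emph{common} form and the $\ell^\sigma_j$ the \emph{rare} forms. A hypothesis $\bw$ is \emph{bold} if $\be_0\cdot\bw\ge1/4$, and \emph{cautious} otherwise.

\begin{lemma}
\label{lem:forms}
All these forms have gradient norm at most $1/8$, and $\|\bu^\sigma\|^2=1/2$. Moreover:
\begin{enumerate}
\item[(a)] $\ell_0(\bu^\sigma)=\ell_j^\sigma(\bu^\sigma)=-4\eps$, and $\ell_j^{\sigma'}(\bu^{\sigma})\le12\eps$ for all signs $\sigma'$.
\item[(b)] If $\bw$ is cautious, then $\ell_0(\bw)>-2\eps$.
\item[(c)] If $\bw$ is bold and $\sigma_j$ is a uniform sign independent of $\bw$, then $\ell_j^\sigma(\bw)\ge2\eps$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient norms are at most $8\eps+16\eps\sqrt N\le\frac1{32}+\frac1{16}$. We have $\ell_j^{\sigma'}(\bu^\sigma)=4\eps-8\eps\sigma_j\sigma_j'$. The event in (c) holds whenever $\sigma_j\,\be_j\cdot\bw\le0$. The remaining claims are immediate from (\ref{eq:forms}).
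\end{proof}

To use this construction once in each step, we need a separate candidate target for each step. Its scores must be consistent with the ranks of all $T$ examples, including those outside the staircase. A maximum of affine functions achieves this.

\begin{theorem}
\label{thm:lower}
Let $\eps\le2^{-8}$. If $\pi$ contains a staircase with $s$ steps of width $k$, then
\[
M_\eps(\pi)\ge \tfrac1{16}\min\{k,\,sN_\eps\}.
\]
The bound holds on the unit ball in dimension $O(\eps^{-2}+\log s)$.
\end{theorem}

\begin{proof}
Let $S_1,\dots,S_s$ be the steps, and let $\rho_i$ be the largest rank in $S_i$. Put $N=\min\{k,N_\eps\}$. Choose unit vectors $\bv_1,\dots,\bv_s$, orthogonal to $\be_0,\dots,\be_N$, with pairwise inner products at most $1/2$. Normalized random sign vectors show that $O(\log 2s)$ dimensions suffice for them. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^s$, and set
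\[
\bu_0=\mathbf 0,\qquad\bu_i=\bu^{\sigma^i}+\tfrac12\bv_i\quad(1\le i\le s).
\]
These points lie in the unit ball. The loss in round $t$ is
\begin{equation}
\label{eq:loss}
f_t(\bw)=\frac12+\max\Big\{\lambda_t(\bw),\ \max_{i:\ \rho_i<\pi(t)}\big(64\eps\,\bv_i\cdot\bw-20\eps\big)\Big\},
\end{equation}
where $\lambda_t$ is one of the forms (\ref{eq:forms}) and an empty maximum is omitted. This loss is convex, nonnegative and $\frac14$-Lipschitz.

\emph{The instances.} In scenario $0$ the target is $\bu_0$ and the forms are drawn as follows. A round in $S_i$ is \emph{open} if fewer than $N$ rare forms have been used earlier in $S_i$. In an open round we use the next unused form among $\ell_1^{\sigma^i},\dots,\ell_N^{\sigma^i}$ with probability $p=N/(2k)\le1/2$, by an independent coin toss. In all other cases, including rounds outside the staircase, $\lambda_t=\ell_0$.

In scenario $i\ge1$ the target is $\bu_i$. The forms agree with scenario $0$ through the last round of $S_i$, and equal $\ell_0$ afterwards.

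\emph{All scenarios follow $\pi$.} In scenario $0$ we have $\Psi_t=1/2$ for every $t$. Consider scenario $i\ge1$. At $\bu_i$, the affine function with index $i$ in (\ref{eq:loss}) equals $12\eps$, while those with other indices are at most $-4\eps$.

If $\pi(t)>\rho_i$, the index $i$ is present, and $\Psi_t=\frac12+12\eps$ by Lemma~\ref{lem:forms}(a). If $\pi(t)\le\rho_i$, the index $i$ is absent and $t\notin S_1\cup\dots\cup S_{i-1}$. Hence $\lambda_t$ is $\ell_0$ or a rare form with signs $\sigma^i$, and $\Psi_t=\frac12-4\eps$. So the score is nondecreasing in the rank.

\emph{Counting mistakes.} Fix a learner and run it in scenario $0$. The expected number of rare forms used in $S_i$ is at most $kp=N/2$. By Markov's inequality, with probability at least $1/2$ all rounds of $S_i$ are open. Let $P_i$ and $Q_i$ be the expected numbers of open rounds in $S_i$ in which the learner is cautious and bold, respectively. Then $P_i+Q_i\ge k/2$.

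Suppose that $P_i\ge k/4$ for some $i$. The learner behaves identically in scenarios $0$ and $i$ through the end of $S_i$. In a cautious open round, the common form appears with probability at least $1/2$, and then $\Upsilon_t>\frac12-2\eps$ by Lemma~\ref{lem:forms}(b). In scenario $i$ this is a mistake, since $\Psi_t=\frac12-4\eps$. That scenario yields at least $k/8$ expected mistakes.

Otherwise $Q_i\ge k/4$ for all $i$. In a bold open round, a rare form appears with probability $p$, and its sign is independent of everything seen so far. By Lemma~\ref{lem:forms}(c), $\Upsilon_t\ge\frac12+2\eps$ with probability at least $p/2$. Scenario $0$ then yields at least $s\cdot\frac k4\cdot\frac p2=sN/16$ expected mistakes.

In both cases the expectation is at least $\frac1{16}\min\{k,sN_\eps\}$. The random instance does not depend on the learner's choices, so some fixed instance attains the bound.
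\end{proof}

\begin{remark}
\label{rem:opt}
If the staircase lies in the first $\lfloor T/2\rfloor$ rounds, the target can be made the unique minimizer of the training loss. Replace each later loss by $\Psi_t+\|\bw-\bar\bw\|$. This changes neither the scores nor the mistakes counted above, and gives $\sum_t(f_t(\bw)-f_t(\bar\bw))\ge(\frac T2-\frac T8)\|\bw-\bar\bw\|$.
\end{remark}

\subsection{Staircases are the only obstacle}
\label{sec:upper}

We now construct a learner that can make many mistakes only if $\pi$ contains a large staircase. It is built from one \emph{adviser} for each loss level $\tau$. When consulted in a round, an adviser either proposes a hypothesis, which is then played, or abstains. A proposal is a \emph{failure} if $\Upsilon_t>\tau+\delta$. An abstention is \emph{costly} if $\Psi_t\le\tau$. The adviser observes its failures, but it cannot tell which abstentions were costly.

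\paragraph{Cells.} The adviser keeps an integer $\rho$, initially $T$, and regards ranks above $\rho$ as too hard for level $\tau$. A \emph{cell} is a set of ranks $I=\{a+1,\dots,a+2^b\}$, where $b\ge0$ and $a\ge0$ is a multiple of $2^{b+1}$. The cell is \emph{active} when
\begin{equation}
\label{eq:active}
a+2^b\le\rho<a+2^{b+1}.
\end{equation}
Active cells correspond to the ones in the binary expansion of $\rho$, and they partition $\{1,\dots,\rho\}$. For example, $\rho=13$ gives $\{1,\dots,8\}$, $\{9,\dots,12\}$ and $\{13\}$. There are $\Lambda=\lfloor\log_2T\rfloor+1$ possible lengths.

\paragraph{The adviser.} Fix an integer $k\ge0$. Each cell $I$ has a hypothesis $\bz_I\in\cW$, initialized arbitrarily. When consulted in round $t$, the adviser acts as follows.
\begin{enumerate}
\item If $\pi(t)>\rho$, it abstains. Otherwise it assigns the round to the active cell $I$ containing $\pi(t)$.
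\item It abstains on the first $k$ rounds assigned to $I$, and proposes $\bz_I$ on the later ones.
\item After a failure it sets $\bz_I\leftarrow\Pi(\bz_I-\delta\nabla f_t(\bz_I))$. After the $n$-th failure in $I$ it sets $\rho\leftarrow\max I-1$.
\end{enumerate}
Step 3 decreases $\rho$ and makes $I$ inactive for good. The next two lemmas hold for any set of rounds in which the adviser is consulted.

\begin{lemma}
\label{lem:abstain}
The adviser makes at most $k\Lambda$ costly abstentions.
\end{lemma}

\begin{proof}
Let $\rho^*=\#\{t:\Psi_t\le\tau\}$. Since the instance follows $\pi$, we have $\Psi_t\le\tau$ exactly when $\pi(t)\le\rho^*$. By Lemma~\ref{lem:progress}, a cell $I$ with $n$ failures contains a rank above $\rho^*$, so that $\max I-1\ge\rho^*$. Hence $\rho\ge\rho^*$ at all times, and no abstention in step 1 is costly.

A costly abstention in step 2 occurs in a cell with
\[
a<\pi(t)\le\rho^*\le\rho<a+2^{b+1}.
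\]
Given $b$, this determines $a$ as the largest multiple of $2^{b+1}$ not exceeding $\rho^*$. So at most $\Lambda$ cells have costly abstentions, and each has at most $k$.
\end{proof}

\begin{lemma}
\label{lem:fail}
Let $s$ be the largest number of steps in a staircase of width $k+1$ in $\pi$, with $s=0$ if there is none. The adviser has at most $ns\Lambda$ failures.
\end{lemma}

\begin{proof}
Fix $b$ and consider the cells of length $2^b$ in which a failure occurs. Each was assigned at least $k+1$ rounds while active. Take two such cells $I$ and $I'$, with offsets $a>a'$. Then $a'+2^{b+1}\le a$, so all ranks in $I'$ are smaller than all ranks in $I$. By (\ref{eq:active}), $I$ is active only when $\rho>a$, and $I'$ only when $\rho<a$. Since $\rho$ never increases, every round assigned to $I$ precedes every round assigned to $I'$.

Choosing $k+1$ rounds from each of these cells therefore gives a staircase, so there are at most $s$ of them. Each has at most $n$ failures, and there are $\Lambda$ values of $b$.
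\end{proof}

Combining the advisers yields the classification of curricula.

\begin{theorem}
\label{thm:main}
For every $T$, every curriculum $\pi$ and every $\eps\le2^{-8}$,
\[
c\,\kappa_\eps(\pi)\ \le\ M_\eps(\pi)\ \le\ \frac{54\,(\log_2T+1)}{\eps}\,\kappa_\eps(\pi).
\]
In particular, $c\,\kappa(\pi)\le M_\eps(\pi)\le54\,\eps^{-3}(\log_2T+1)\,\kappa(\pi)$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, create advisers for the levels $\delta,2\delta,\dots,m\delta$, all with $k=\lfloor\kappa_\eps\rfloor$. In each round, consult them in increasing order of level until one makes a proposal, and play that proposal. If all abstain, play any point of $\cW$.

Suppose that round $t$ is a mistake. Let $J\in\{1,\dots,m\}$ be the smallest index with $\Psi_t\le J\delta$, so that $J\delta\le\Psi_t+\delta$. If an adviser $j\le J$ made the proposal, then $\Upsilon_t>\Psi_t+2\delta\ge j\delta+\delta$, which is a failure of that adviser. Otherwise adviser $J$ was consulted and made a costly abstention. By Lemmas~\ref{lem:abstain} and~\ref{lem:fail}, there are at most $m\Lambda(k+ns)$ mistakes.

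The definition of $\kappa_\eps$ gives $\min\{k+1,s/\eps^2\}\le\kappa_\eps$. Since $k+1>\kappa_\eps$, it follows that $s\le\eps^2\kappa_\eps$ and $ns\le17\kappa_\eps$. The total is at most $(3/\eps)\cdot\Lambda\cdot18\kappa_\eps$.
\end{proof}

In the following corollaries $\eps\le2^{-8}$ is fixed.

\begin{corollary}
A family of curricula has uniformly bounded $M_\eps(\pi)$ if and only if there is an $r$ such that each of them is an interleaving of at most $r$ easy-to-hard sequences.
\end{corollary}

\begin{proof}
If $M_\eps$ is bounded then so is $\kappa$, by Theorem~\ref{thm:main}. Both directions now follow from Corollary~\ref{cor:passes}.
\end{proof}

\begin{corollary}
Suppose that $\pi$ consists of consecutive stages of at most $b$ examples, each stage wholly harder than the previous one. Then $M_\eps(\pi)=O(\sqrt b\,\log 2T)$. If some stage has $b$ examples and runs from hard to easy, then $M_\eps(\pi)=\Omega(\sqrt b)$. Thus every growth exponent between $0$ and $1/2$ occurs.
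\end{corollary}

\begin{proof}
Two rounds in different steps of a staircase must belong to the same stage. A staircase with at least two steps therefore lies within one stage, and $\kappa(\pi)\le\sqrt b$. A reversed stage of length $b$ gives $\kappa(\pi)=\lfloor\sqrt b\rfloor$.
\end{proof}

\begin{corollary}
\label{cor:typical}
For all but a vanishing fraction of the $T!$ curricula, $M_\eps(\pi)$ is $\Omega(T^{1/3})$ and $O(T^{1/3}\log T)$.
\end{corollary}

This follows from the estimate of $\kappa$ in Appendix~\ref{app:random}. It does not conflict with Corollary~\ref{cor:shuffle}, where the data may not depend on the permutation.

\section{Linear Regression and the Hinge Loss, with Random Data}
\label{sec:iid}

We turn to the two problems considered by \citet{wa}, in a statistical setting. The $T$ examples are drawn i.i.d.\ from an unknown distribution $\cD$, and the target is the unique minimizer of the expected loss over the unit ball. The sample is ranked by global difficulty, with ties broken uniformly at random, and presented according to $\pi$.

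All losses in this section are affine functions $a+\bv\cdot\bw$ that are nonnegative on the ball. Such a function is the regression residual $|\bx\cdot\bw-y|$ with $\bx=\bv$ and $y=-a$. This is the square root of the least squares loss, which is the scale on which Weinshall and Amir define both scores. It is also the hinge loss of the positive example $(1-a,-\bv)$ under the classifier $(1,\bw)$, whose first weight is frozen. Let $M^{\rm iid}_\eps(\pi)$ be the minimax expected number of mistakes over distributions of such losses. Clearly $M^{\rm iid}_\eps(\pi)\le M_\eps(\pi)$.

\subsection{Easy-to-hard is best and hard-to-easy is worst}

We show that both extremes of the classification persist in this setting. Call a distribution \emph{balanced} if its expected loss is constant on the ball. The first lemma allows us to work with balanced distributions and to choose any unit vector as the target.

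\begin{lemma}
\label{lem:pin}
Let $\cD$ be balanced, and let $\bu$ be a unit vector whose losses lie in $[0,1]$. For every $\zeta\in(0,1)$ there is a distribution whose expected loss is uniquely minimized at $\bu$, and on which any learner's expected number of mistakes is within $\zeta T^2$ of its value on $\cD$ with target $\bu$.
\end{lemma}

\begin{proof}
Draw from $\cD$ with probability $1-\zeta$, and otherwise use the loss $(1-\bu\cdot\bw)/2$. The unique minimizer is $\bu$, and the new loss appears in the sample with probability at most $\zeta T$.
\end{proof}

Let $\eps\le2^{-8}$ and $N=N_\eps$, and let $q\ge1$ satisfy $qN\le T$. Take $q$ copies of (\ref{eq:forms}), called \emph{blocks}, in mutually orthogonal subspaces and with independent uniform signs $\sigma^1,\dots,\sigma^q$. Let $\be_*$ be a unit vector orthogonal to all blocks. The candidate targets are the unit vectors
\[
\bu_0=\be_*,\qquad \bu_i=\bu^{\sigma^i}+\be_*/\sqrt2\quad(1\le i\le q),
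\]
where $\bu^{\sigma^i}$ lies in the subspace of block $i$.

Given offsets $a_i,a_i'\in[\frac14,\frac34]$, the distribution $\cD$ consists of $2q$ groups, each of probability $1/(2q)$. \emph{Primary group} $i$ contains the losses $a_i+\ell$, and \emph{mirror group} $i$ contains the losses $a_i'-\ell$, where $\ell$ ranges over the forms of block $i$. Each loss built from a rare form has probability $1/(8T)$ under $\cD$, and the common form takes the rest of its group's probability. The linear parts cancel, so $\cD$ is balanced for any offsets.

Under $\bu_0$ the score of an example is its offset. Under $\bu_i$ the scores are the same, except that they fall by $4\eps$ on primary group $i$ and rise by $4\eps$ on mirror group $i$.

\begin{lemma}
\label{lem:dichotomy}
Rank a sample from $\cD$ by the scores of $\bu_0$, and present it to any learner according to any $\pi$. With expectations taken also over the signs, at least one of the following holds.
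\begin{enumerate}
\item[(A)] The expected number of mistakes relative to $\bu_0$ is at least $qN/128$.
\item[(B)] For some $i$, the expected number of mistakes relative to $\bu_i$ on examples from primary group $i$ is at least $T/(16q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ranking depends only on the groups of the examples and on the tie-breaking. Hence, conditionally on the sequence of groups presented, the indices of the forms are independent across rounds and independent of the signs. In a given round, each rare index of its block has conditional probability $q/(4T)$. The common form has probability $1-qN/(4T)\ge1/2$.

Call a rare index of block $i$ \emph{fresh} if it has not appeared earlier in either group of that block. Call a round from primary group $i$ \emph{open} if at least $N/2$ indices of block $i$ are fresh. A given member of the unsorted sample lies in primary group $i$ with probability $1/(2q)$. Independently, the other members include at most $2NT/(8T)=N/4$ rare forms of block $i$ in expectation. So they include at most $N/2$ with probability at least $1/2$, and then the given member is shown in an open round. The expected number of open rounds from primary group $i$ is therefore at least $T/(4q)$.

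Split this expectation as $P_i+Q_i$, according to whether the learner is cautious or bold with respect to block $i$. By Lemma~\ref{lem:forms}(a,b), a cautious round is a mistake relative to $\bu_i$ with probability at least $1/2$. Thus (B) holds if some $P_i\ge T/(8q)$.

Otherwise every $Q_i\ge T/(8q)$. The sign of a fresh index is independent of the past. By Lemma~\ref{lem:forms}(c), a bold open round is a mistake relative to $\bu_0$ with probability at least $\frac N2\cdot\frac q{4T}\cdot\frac12$. The expected number of such mistakes is at least $q\cdot\frac T{8q}\cdot\frac{qN}{16T}=\frac{qN}{128}$, which is (A).
\end{proof}

It remains to choose the offsets so that the order does not reveal the target.

\begin{theorem}
\label{thm:iid}
Let $\eps\le2^{-8}$.
\begin{enumerate}
\item[(i)] If $T\ge\eps^{-4}$, then $M^{\rm iid}_\eps(\pi)\ge c/\eps^3$ for every curriculum $\pi$.
\item[(ii)] If $T\ge\eps^{-2}$, then $M^{\rm iid}_\eps(\pi_\downarrow)\ge c\sqrt T/\eps$.
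\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $q=\lfloor1/(36\eps)\rfloor$, so that $q^2N\le T$. Choose the $2q$ offsets in $[\frac14,\frac34]$ at mutual distance at least $9\eps$. Changing the target from $\bu_0$ to $\bu_i$ moves the score of each group by at most $4\eps$, and keeps the scores within each group equal. The ranking is therefore unchanged. By Lemma~\ref{lem:dichotomy}, one of the targets forces at least $\min\{qN/128,\,T/(16q)\}=qN/128\ge c/\eps^3$ expected mistakes.

(ii) Take $q=\lfloor\sqrt{T/N}\rfloor$, so that $q\ge1$ and $qN\le T$. Let $a_i=\frac34-i\eps/q$ and $a_i'=\frac14$. Under $\bu_0$, the hard-to-easy order presents primary groups $1,2,\dots,q$ in turn, followed by the mirror groups. In case (A), use $\cD$ with target $\bu_0$.

In case (B), use the target $\bu_i$ and the balanced distribution obtained from $\cD$ by lowering $a_{i+1},\dots,a_q$ by $4\eps$. The scores of the primary groups are now
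\[
a_1>\dots>a_{i-1}>a_i-4\eps>a_{i+1}-4\eps>\dots>a_q-4\eps,
\]
and all exceed the scores of the mirror groups. Through the end of primary group $i$, the learner thus sees the same sequence as in Lemma~\ref{lem:dichotomy}, and it makes the mistakes counted in (B). Either case gives at least $\sqrt{TN}/256\ge c\sqrt T/\eps$ expected mistakes.

In both parts, fix signs that attain the average and apply Lemma~\ref{lem:pin} with $\zeta\to0$.
\end{proof}

Together with Theorem~\ref{thm:sgd} and Corollary~\ref{cor:sqrt}, this identifies the two extremes.

\begin{corollary}
\label{cor:extremes}
Let $\eps\le2^{-8}$ and $T\ge\eps^{-4}$. The following statements hold both for $M_\eps$ and for $M^{\rm iid}_\eps$.
\begin{enumerate}
\item[(i)] The easy-to-hard curriculum has value $\Theta(\eps^{-3})$. With paced SGD it is optimal among all curricula and all learners, up to a universal constant.
\item[(ii)] The hard-to-easy curriculum has value between $c\sqrt T/\eps$ and $C\sqrt T/\eps^2$. It is the worst of all curricula, up to a factor $C/\eps$.
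\end{enumerate}
\end{corollary}

\subsection{Both difficulty scores are needed}

Paced SGD uses the global score through the order and the local score through its threshold. Neither can be dropped, even in one dimension.

\begin{theorem}
\label{thm:both}
Let $\eps<1/4$ and $\cW=[-1,1]$. In each of the following settings, every learner makes at least $T/5$ expected mistakes on some distribution.
\begin{enumerate}
\item[(i)] The i.i.d.\ examples are shown unsorted and without their ranks.
\item[(ii)] They follow an arbitrary curriculum, but the learner observes only gradients.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw $\bar w\in\{\pm1\}$ uniformly. With $\sigma$ a uniform sign drawn anew for each example, use the loss $\frac12+\frac14\sigma w$ in (i) and $\frac12+\frac14\sigma(w-\bar w)$ in (ii). Both distributions are balanced, and in (ii) all scores are tied. In both settings the learner sees only i.i.d.\ signs $\sigma_t$, independent of $\bar w$, and $\Upsilon_t-\Psi_t=\frac14\sigma_t(w_t-\bar w)$.

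With probability at least $1/2$ we have $|w_t-\bar w|\ge1$, and then a mistake occurs with probability $1/2$. One of the two targets therefore forces $T/4$ expected mistakes. Lemma~\ref{lem:pin}, whose proof applies in both settings, completes the argument.
\end{proof}

Part (ii) covers ordinary SGD with any preset step sizes, as well as its momentum and adaptive-gradient variants.

\section{Summary and Discussion}

We have determined, for fixed accuracy and up to a logarithmic factor, the minimax number of mistakes of every curriculum based on global difficulty ranks. It is the size of the largest descending staircase in the order. The number of mistakes is bounded exactly for interleavings of boundedly many easy-to-hard sequences, and it is largest for the hard-to-easy order. The best possible bound is attained by combining the easy-to-hard order with hard example mining, and each of the two scores is necessary.

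Convexity entered the upper bounds only through Lemma~\ref{lem:progress}. They therefore extend to any model, convex or not, that has a mistake-bounded learner for data on which the target's loss stays below a known level.

The results concern the loss on each example at the time it is presented, and, through Corollary~\ref{cor:shuffle}, on fresh examples of known rank. They do not compare the expected loss of a single final hypothesis, for which orders may rank differently. Nor do they cover teachers who adapt to the learner's state or use more than the ranks. Two quantitative gaps remain open: the factor $\eps^{-1}\log T$ in Theorem~\ref{thm:main}, and the exact power of $\eps$ for the hard-to-easy order.

\appendix

\section{An Inaccurate Teacher}
\label{app:robust}

Suppose that, after at most $K$ exceptional rounds are removed, $\Psi_{t'}\le\Psi_t+\zeta$ whenever $t'<t$. This holds if the teacher sorts by scores that are within $\zeta/2$ of the global scores on all but $K$ examples.

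\begin{theorem}
Paced SGD with $n$ replaced by $n'=n+\lceil6K/\delta\rceil$ satisfies $\Upsilon_t\le\Psi_t+\eps+\zeta$ in all but $O(\eps^{-3}+K\eps^{-2})$ rounds.
\end{theorem}

\begin{proof}
Suppose that level $j$ is completed while every non-exceptional example seen so far has $\Psi\le j\delta$. As in Lemma~\ref{lem:progress}, each non-exceptional step at this level decreases $\|\bw-\bar\bw\|^2$ by more than $\delta^2$. An exceptional step increases it by at most $4\delta+\delta^2\le5\delta$. The net decrease exceeds $(n'-K)\delta^2-5K\delta\ge n\delta^2\ge4$, which is impossible.

Hence level $m$ is never completed, and at level $j$ every non-exceptional round has $\Psi_t\ge(j-1)\delta-\zeta$. If such a round has no step, then $\Upsilon_t\le(j+1)\delta\le\Psi_t+\eps+\zeta$. At most $mn'+K$ rounds remain.
\end{proof}

\section{Staircases in a Random Permutation}
\label{app:random}

\begin{lemma}
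For a uniformly random $\pi$, with probability tending to $1$ as $T\to\infty$,
\[
\lfloor T^{1/3}/2\rfloor\le\kappa(\pi)\le3T^{1/3}.
\]
\end{lemma}

\begin{proof}
For the upper bound let $k=\lceil3T^{1/3}\rceil$. A fixed set of $k^2$ rounds, cut in time order into $k$ groups of size $k$, is a staircase with probability $(k!)^k/(k^2)!$. Using $k!\le k^k$ and $(k^2)!\ge(k^2/e)^{k^2}$,
\[
\Pr[\kappa(\pi)\ge k]\le\binom T{k^2}\frac{(k!)^k}{(k^2)!}\le\Big(\frac{e^2T}{k^3}\Big)^{k^2}\le\Big(\frac{e^2}{27}\Big)^{k^2}\to0 .
\]

For the lower bound let $k=\lfloor T^{1/3}/2\rfloor$. Take $k$ disjoint intervals of rounds in increasing order and $k$ disjoint intervals of ranks in decreasing order, all of length $h=\lfloor T/k\rfloor$. Let $Z_i$ count the rounds in the $i$-th interval of rounds whose rank lies in the $i$-th interval of ranks. This variable is hypergeometric, with mean $h^2/T\ge T/(4k^2)\ge2k$. The Chernoff bound, which is valid for sampling without replacement \citep{hoeffding}, gives $\Pr[Z_i<k]\le e^{-k/4}$. With probability at least $1-ke^{-k/4}$ all $Z_i$ are at least $k$, and then $\pi$ contains a staircase with $k$ steps of width $k$.
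\end{proof}

\end{document}
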